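# Stable Reliability Orderings in Belief Merging: Existence and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

When the reliability of some sources of propositional formulae is unknown, Liberatore proposed to retain only the reliability orderings that are confirmed by the merging they produce. An ordering is weakly stable if one of its maximal consistent subsets confirms it, and strongly stable if all of them do. He proved that strongly stable orderings always exist if sources are only classed as entirely right or not, and that they may not exist with three classes. He left open the complexity of existence and of inference.

This article settles both problems for every fixed scale that classes sources by their fraction of accepted formulae and gives partial credit, meaning that it ranks some fraction below one above zero. On these scales, the existence of a strongly stable ordering is $\Sigma^p_3$-complete and inference is $\Pi^p_3$-complete; on all other scales such an ordering always exists. With partial credit, existence under the first of Liberatore's three relaxations of strong stability is $\Sigma^p_4$-complete, while checking and inference under the other two are PSPACE-complete even for Horn formulae. For his three classes, the possible sets of weakly stable orderings are characterized, and the least number of sources with no strongly stable ordering is shown to be three.

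## 1 Introduction

In November 2012 a research ship reached the charted position of Sandy Island, in the Coral Sea, and found open water [14]. Some data sets showed the island and others did not. Without a ship, the only way to choose between them is to trust the better data sets. But the better data sets are the ones with fewer errors, and which entries are errors is what had to be decided in the first place.

Liberatore [8, 9] turned this circle into a definition. A partition of the sources into reliability classes selects some maximal consistent subsets of their formulae. Each subset grades the sources by how much of their information it retains, and so induces a partition. The assumed partition is weakly stable if it is obtained back from some selected subset, and strongly stable if it is obtained back from all.

His first theorem shows that this test may accept one partition and reject another. His central finding is a contrast between two ways of grading. If sources are either entirely right or not, a strongly stable partition always exists. If the partly right sources are separated from the entirely wrong ones, four sources may have none. Three forms of mild stability were introduced to make up for this failure.

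Several questions are raised in [8, Sections 7.1 and 8.5]. Which percentage bounds guarantee a strongly stable partition? How hard is it to tell whether one exists, and to draw conclusions from the stable partitions? Which graphs arise from the relation among partitions? Do the algorithms for two classes extend to more?

The main theorem of this article, Theorem 6, strengthens the contrast to a dichotomy over all ways of grading by fractions. Apart from the scale with a single class, the all-or-nothing scale is the only one that guarantees a strongly stable partition. On every other, existence is $\Sigma^p_3$-complete. Mild stability does not remove the obstacle: the two forms that restore existence make inference PSPACE-complete. The next section lists the results.

## 2 Summary

Section 3 gives the definitions and the upper bounds. Section 4 is about weak stability:

- two simple conditions characterize the sets of tripartitions that are the weakly stable ones of some sources;
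- on every scale, a weakly stable partition can be found in polynomial time with a satisfiability oracle;
- on every scale, mildly stable partitions of the second and third form exist.

Section 5 shows that sources can simulate tables with entries 0, 1 and 2 on every scale that gives partial credit. On these scales, every disconnected directed graph with all loops arises as the relation among the weakly stable partitions of some sources. Connected graphs all arise only if the first class admits imperfect sources.

Sections 6 and 7 use tables to prove the lower bounds. For every fixed scale that gives partial credit, each problem below is complete for the indicated class.

| stability | checking | existence | inference |
|---|---|---|---|
| weak | $\Sigma^p_2$ | always | $\Pi^p_2$ |
| strong | $\Pi^p_2$ | $\Sigma^p_3$ | $\Pi^p_3$ |
| mild, first form | $\Pi^p_3$ | $\Sigma^p_4$ | $\Pi^p_4$ |
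| mild, second or third form | PSPACE | always | PSPACE |

For tripartitions, the lower bounds hold with three formulae per source. Section 6 also proves that three sources may lack a strongly stable tripartition while two may not.

## 3 Sources, maxsets and scales

The definitions are those of [8], with a common notation for its various ways of grading.

A *source* is a finite, nonempty and consistent set of propositional formulae. The sources are $S_1,\ldots,S_n$, and they may share formulae. A *maxset* of a set of formulae is a maximal consistent subset of it. The *plain maxsets* are the maxsets of $S_1\cup\cdots\cup S_n$.

A *partition* $X$ assigns each source $S_i$ a class $X(i)\in\{1,\ldots,k\}$. Class 1 is the most reliable, and classes may be empty. The set of formulae provided by the sources in the first $j$ classes is denoted $X_{\le j}$.

**Definition 1.** A set $M\subseteq X_{\le k}$ is a *maxset of $X$* if $M\cap X_{\le j}$ is a maxset of $X_{\le j}$ for every $j$.

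A maxset of $X$ is a plain maxset. It contains $X_{\le 1}$ if this set is consistent.

**Lemma 1.** *Let $N\subseteq X_{\le l}$ be consistent, and let $N\cap X_{\le j}$ be a maxset of $X_{\le j}$ for every $j<l$. Some maxset of $X$ contains $N$. In particular, every partition has a maxset.*

*Proof.* Extend $N$ to a maxset of $X_{\le l}$, this to a maxset of $X_{\le l+1}$, and so on. No step changes the intersection with an earlier set $X_{\le j}$, which is already maximal. The last claim is the case $l=1$ and $N=\emptyset$. ∎

**Definition 2.** A *scale* is a non-increasing function $g$ from $[0,1]$ onto $\{1,\ldots,k\}$ that changes value only at rational points. A plain maxset $M$ *induces* the partition
$$X(i)=g\bigl(|M\cap S_i|/|S_i|\bigr).$$
The scale gives *partial credit* if $g(r)<k$ for some $r<1$.

A formula of a source is consistent with a plain maxset exactly when it belongs to it, so these are the fractions used in [8]. *Bipartitions* correspond to the classes $\{1\}$ and $[0,1)$. *Tripartitions*, written $(R|P|U)$, correspond to $\{1\}$, $(0,1)$ and $\{0\}$. Percentage bounds give scales once the classes that contain no fraction are dropped.

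A scale without partial credit is constant on $[0,1)$. It is therefore either the scale with one class or that of bipartitions.

**Definition 3.** The relation $X\Rightarrow Y$ holds if some maxset of $X$ induces $Y$. Its reflexive and transitive closure is $\Rightarrow^*$. A partition $X$ is *weakly stable* if $X\Rightarrow X$, and *strongly stable* if all its maxsets induce $X$. A weakly stable partition $X$ is:

- *1-mild* if $X\Rightarrow Y$ implies $Y\Rightarrow X$;
- *2-mild* if $X\Rightarrow Y$ implies $Y\Rightarrow^* X$;
- *3-mild* if $X\Rightarrow^* Y$ implies $Y\Rightarrow^* X$.

Every kind of stability has three decision problems. The scale is fixed and the sources are part of the input. *Checking* asks whether a given partition is stable. *Existence* asks whether some partition is. *Inference* asks whether a given formula is entailed by every maxset of every stable partition.

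Hardness is under polynomial-time many-one reductions. The truth of quantified Boolean formulae with $j$ alternating blocks is $\Sigma^p_j$-complete if the first block is existential, and $\Pi^p_j$-complete if it is universal [16].

**Lemma 2.** *On every scale, the decision problems in the table of Section 2 belong to the indicated classes.*

*Proof.* Polynomially many satisfiability tests tell whether $M$ is a maxset of $X$. The set $M$ must be consistent, and each formula of $X_{\le j}\setminus M$ must be inconsistent with $M\cap X_{\le j}$. Guessing $M$ puts $X\Rightarrow Y$, and so weak stability, in $\Sigma^p_2$.

Strong stability says that $X\Rightarrow Y$ fails for all $Y\ne X$, which is in $\Pi^p_2$. Being 1-mild is a universal quantification over $Y$ of a Boolean combination of $\Sigma^p_2$ conditions, which is in $\Pi^p_3$. Guessing $X$ gives the bounds for existence.

Inference fails if there are a stable $X$, a maxset $M$ of $X$ and a model of $M$ that falsifies the query. For these three kinds of stability, this condition is respectively in $\Sigma^p_2$, $\Sigma^p_3$ and $\Sigma^p_4$.

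Finally, a path of partitions can be guessed one step at a time. Since nondeterministic polynomial space equals PSPACE [13], the relation $\Rightarrow^*$ is in PSPACE. The remaining quantifiers range over objects of polynomial size. ∎

As in [7, 8], formulae are specified through the maxsets they should have. Let $\mathcal F$ be a family of sets of letters that covers a finite nonempty alphabet. An *encoding* of $\mathcal F$ is a formula $K$, possibly with further variables, with the following property: for every set of letters $N$, the formula $K\wedge\bigwedge N$ is satisfiable exactly when $N$ is contained in a member of $\mathcal F$. Each letter $a$ then stands for the formula $K\wedge a$.

**Lemma 3.** *With any encoding, the plain maxsets are the maximal members of $\mathcal F$. Each entails the letters it contains and the negations of the others. An encoding always exists, and can be computed in polynomial time from a Boolean circuit whose outputs are the characteristic vectors of the members of $\mathcal F$.*

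*Proof.* The consistent sets of formulae correspond to the subsets of members of $\mathcal F$, which proves the first claim. A plain maxset is nonempty, so it entails $K$ as well as its own letters. If it does not contain $K\wedge a$, it is inconsistent with this formula and therefore entails $\neg a$.

Given the circuit, introduce a variable for each input and gate. Let $K$ be the conjunction of the definitions of the gates and of the implications $a\to o_a$, where $o_a$ is the output bit for the letter $a$. This is an encoding. Every finite nonempty family is the set of outputs of some circuit. ∎

## 4 Weakly stable partitions

Theorem 1 of [8] exhibits sources for which one partition is stable and another is not. For bipartitions and tripartitions, all possible outcomes of the test can be described.

On these two scales, the weakly stable partitions are exactly those induced by plain maxsets [8]. Indeed, a plain maxset that induces $X$ contains $X_{\le1}$ and is contained in $X_{\le2}$, and is therefore a maxset of $X$.

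**Theorem 1.** *A set $\mathcal X$ of tripartitions of the indexes $1,\ldots,n$ is the set of weakly stable tripartitions of some sources $S_1,\ldots,S_n$ if and only if:*

1. *every index is in the first class of some member of $\mathcal X$; and*
2. *$R\cup P\not\subseteq R'$ for every two distinct members $(R|P|U)$ and $(R'|P'|U')$.*

*Proof.* The first condition is necessary because every source extends to a plain maxset. For the second, let the two tripartitions be induced by $M$ and $M'$. All formulae of $M$ come from sources in $R\cup P$, and $M'$ contains all sources in $R'$. If $R\cup P\subseteq R'$, then $M\subseteq M'$. Maximality gives $M=M'$, so the tripartitions coincide.

Conversely, let $S_i=\{a_i\}\cup\{a_{i,X}\mid X\in\mathcal X\}$. Apply Lemma 3 to the sets
$$M_X=\bigcup_{i\in R}S_i\ \cup\ \{a_{i,X}\mid i\in P\},\qquad X=(R|P|U)\in\mathcal X.$$
The sources are consistent by the first condition. If $M_X\subseteq M_{X'}$ with $X\neq X'$, then $a_{i,X}\in M_{X'}$ for every $i\in R\cup P$. This forces $R\cup P\subseteq R'$, against the second condition. The sets $M_X$ are thus the plain maxsets, and $M_X$ induces $X$. ∎

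**Corollary 1.** *A family of subsets of $\{1,\ldots,n\}$ is the family of first classes of the weakly stable bipartitions of some sources if and only if it covers $\{1,\ldots,n\}$ and either omits the whole set or has no other member.*

*Proof.* Covering is necessary as above. If the whole set is a member, the sources are jointly consistent and have a single plain maxset. For sufficiency, apply Theorem 1 to the tripartitions with the given first classes and an empty third class. ∎

On other scales, a plain maxset may not be a maxset of the partition it induces. For two percentage bounds, weakly stable partitions are shown to exist in [8, Section 7.1] by repeated improvement. They can instead be built directly, for any number of classes, by running the greedy procedure that [8] gives for bipartitions once for each class.

**Algorithm 1.** Start with $M=\emptyset$ and no source placed. For $j=1,\ldots,k$, and for each source $S_i$ not yet placed:

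1. look for $T\subseteq S_i$ such that $M\cup T$ is consistent and $g(|T|/|S_i|)\le j$;
2. if one exists, replace $M$ by a maxset of $M\cup S_i$ that contains $M\cup T$, and place $S_i$ in class $j$.

**Theorem 2.** *On every scale, Algorithm 1 finds a weakly stable partition in polynomial time with a satisfiability oracle. The source examined first is placed in the first class.*

*Proof.* The first source passes the test with $T=S_i$ in round 1. Every source left for round $k$ passes it with $T=\emptyset$. The result is therefore a partition $X$. The search for $T$ is an NP search problem, and the extension takes one satisfiability test per formula.

Let $M$ be the final set and $M_j$ the set after round $j$. The set $M_j$ is a consistent subset of $X_{\le j}$, and every other formula of $X_{\le j}$ is inconsistent with it. It is thus a maxset of $X_{\le j}$. Since $M$ is consistent and contains $M_j$, it follows that $M\cap X_{\le j}=M_j$. Hence $M$ is a maxset of $X$.

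If $S_i$ is placed in round $j$, then $M$ contains the set $T$ chosen for it, and induces a class $j'\le j$ for it. If $j'$ were less than $j$, the set $M\cap S_i$ would have passed the test in round $j'$. Therefore $M$ induces $X$. ∎

The improvement argument of [8] also extends to any number of classes. It is needed for mild stability because it moves along $\Rightarrow$.

**Theorem 3.** *On every scale, every set of sources has a partition that is 3-mild, and therefore 2-mild.*

*Proof.* For a plain maxset $M$ that induces $X$, let
$$e(M)=(|M\cap X_{\le1}|,\ldots,|M\cap X_{\le k}|).$$
Suppose that $M$ is not a maxset of $X$. Let $l$ be the least index such that $M\cap X_{\le l}$ is not a maxset of $X_{\le l}$. By Lemma 1, some maxset $M'$ of $X$ satisfies $M\cap X_{\le l}\subsetneq M'\cap X_{\le l}$. Let $X'$ be the partition it induces, so that $X\Rightarrow X'$.

If $X(i)\le l$, then $M\cap S_i\subseteq M'$, and so $X'(i)\le X(i)$. Hence $M\cap X_{\le j}\subseteq M'\cap X'_{\le j}$ for all $j\le l$, strictly for $j=l$. As a result, $e(M')$ is lexicographically greater than $e(M)$.

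This step cannot be repeated forever, and it stops only at a weakly stable partition. Every partition leads in one step to an induced one, and therefore reaches a weakly stable one. A strongly connected component of $\Rightarrow$ with no outgoing edge thus contains a weakly stable partition, which is 3-mild. ∎

## 5 Tables and graphs

The lower bounds are proved on objects that mention neither formulae nor scales.

**Definition 4.** A *table* over a finite nonempty set of columns is a set of rows with entries in $\{0,1,2\}$, such that every column has entry 2 in some row. Rows are compared entrywise.

The *support* of a row is the set of its nonzero columns. The *nodes* of the table are the supports of its maximal rows. A node $P$ *selects* a maximal row $v$ if no row is strictly greater than $v$ when both are restricted to $P$. The *graph* of the table has an edge $P\to P'$ if $P$ selects a row of support $P'$.

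A maximal row is selected by its own support, since a row that is strictly greater there is strictly greater overall. Every node therefore has a loop. Strong and mild stability of nodes are defined by using $\to$ in place of $\Rightarrow$. In particular, a node is strongly stable if its loop is its only outgoing edge.

A scale with partial credit is *wide* if $g(r)=1$ for some $r<1$, and *narrow* otherwise. The bounds 90% and 50% give a wide scale. Tripartitions give a narrow one.

**Lemma 4.** *Fix a scale with partial credit. Let one table be given if the scale is wide, and two tables on disjoint columns if it is narrow. There are sources, one for each column, a set $M_v$ for each maximal row $v$, and distinct partitions $X_P$ for the nonempty sets $P$ of columns of each table, such that:*

1. *the plain maxsets are the sets $M_v$;*
2. *$M_v$ induces $X_P$, where $P$ is the support of $v$;*
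3. *if $P$ is a node, the maxsets of $X_P$ are the sets $M_v$ such that $P$ selects $v$ in its table.*

*If the rows are the outputs of given circuits, the sources can be computed in polynomial time.*

*Proof.* Let $\gamma$ be the least value of $g$ on $[0,1)$. Partial credit means $\gamma<k$, and the scale is wide exactly when $\gamma=1$. By monotonicity, there is an integer $h\ge1$ such that $g$ equals $\gamma$ on $[h/(h+2),1)$.

Each column $d$ has letters $a_{d,1},\ldots,a_{d,h}$ and $b_d$. For a row $v$, let $\ell(v)$ contain all the letters $a_{d,i}$ when $v_d\ge1$, and also $b_d$ when $v_d=2$. Comparing two rows on a set of columns is the same as comparing their images by inclusion on the letters of those columns.

*Wide scales.* The source of column $d$ is $\{a_{d,1},\ldots,a_{d,h},b_d\}$. Apply Lemma 3 to the sets $M_v=\ell(v)$, for all rows $v$. Every source is consistent because every column contains a 2. The maximal sets are those of the maximal rows, which proves the first claim.

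Let $X_P$ put the sources of $P$ in class 1 and the others in class $k$. The entries 0, 1 and 2 give the fractions $0$, $h/(h+1)$ and $1$, whose classes are $k$, 1 and 1. This proves the second claim.

A plain maxset $M_v$ is a maxset of $X_P$ exactly when its restriction to the letters of $P$ is not strictly contained in the restriction of another member of the family. This says that $P$ selects $v$.

*Narrow scales.* The source of column $d$ has a further letter $c_d$, which belongs to no set $\ell(v)$. Let $L^1$ and $L^2$ be the sets of all letters of the two tables. Apply Lemma 3 to the sets
$$M_v=\ell(v)\cup L^2\ \ (v\text{ in the first table}),\qquad M_v=L^1\cup\ell(v)\ \ (v\text{ in the second}).$$
Every source is contained in one of these sets. The letters $c_d$ make sets from different tables incomparable, and the first claim follows.

The two tables play symmetric roles, so let $P$ and $v$ belong to the first. Let $X_P$ put all sources of the second table in class 1, the sources of $P$ in class $\gamma$, and the rest in class $k$. These partitions are distinct from each other and from those of the second table, because $1<\gamma<k$.

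The set $M_v$ contains every source of the second table. In the first table, the entries 0, 1 and 2 give the fractions $0$, $h/(h+2)$ and $(h+1)/(h+2)$, whose classes are $k$, $\gamma$ and $\gamma$. This proves the second claim.

Since $L^2$ is consistent, all maxsets of $X_P$ contain it. The members of the family that contain $L^2$ are those from the first table. Among them, maximality on $L^2$ together with the letters of $P$ is the same as maximality of the row on $P$. This proves the third claim.

In both cases, a circuit for the family is obtained in polynomial time from circuits for the rows, and Lemma 3 gives the formulae. ∎

By this lemma, the weakly stable partitions are exactly the $X_P$ such that $P$ is a node. From them, $\Rightarrow$ follows the edges of the graphs and leads nowhere else. A partition is therefore stable in any of the five senses exactly when it is $X_P$ for a node $P$ that is stable in that sense. For tripartitions $h=1$ suffices, so each source has three formulae.

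The reductions below build a single table, which is taken in two copies on narrow scales. For a column $d$, let $q_d$ be $b_d$ on wide scales and the conjunction of the two copies of $b_d$ on narrow ones. By Lemma 3, the maxset $M_v$ entails $q_d$ if $v_d=2$, and $\neg q_d$ otherwise.

A first application concerns graphs. A finite nonempty directed graph with a loop on each node is *realizable* if it is isomorphic to the restriction of $\Rightarrow$ to the weakly stable partitions of some sources. For tripartitions, [8, Section 6] considers graphs made of $n$ disconnected parts of $n$ nodes each. The following proof adapts that construction and removes the constraint on the sizes.

**Theorem 4.** *On a wide scale, every finite nonempty directed graph with all loops is realizable. On a narrow scale, such a graph is realizable if it is disconnected. It is not if it has two or more nodes and some node is reachable from all.*

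*Proof.* Every such graph is the graph of a table. Take two columns $j$ and $j'$ for each vertex $j$. The row $v_j$ has entry 2 in $j$ and $j'$, entry 1 in each successor $z\ne j$ of $j$, and 0 elsewhere.

The row $v_z$ is the only one with 2 in column $z$. It is therefore maximal, and is selected by every node containing $z$. The supports $P_j$ of the rows are distinct because of the columns $j'$. If $z$ is not a successor of $j$, the entries of $v_z$ on $P_j$ are at most 1, so $v_j$ is strictly greater there. Hence $P_j\to P_z$ exactly when $z$ is a successor of $j$.

Lemma 4 gives both positive claims. On narrow scales, the graph is first split into two nonempty parts with no edge between them.

For the negative claim, let $X$ be weakly stable on a narrow scale. Its first class is contained in the maxset that induces it, and is thus consistent. It is then contained in every maxset of $X$, so the first class never shrinks along $\Rightarrow$. By Theorem 2, each source is in the first class of some weakly stable partition. A node reachable from all has therefore every source in its first class. The sources are then jointly consistent, and the graph has a single node. ∎

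In particular, every such graph becomes realizable by tripartitions after adding one isolated node, and this node cannot always be spared.

## 6 Strongly stable partitions

The counterexample in [8, Section 6] has four sources. The exact threshold is three.

**Theorem 5.** *One or two sources always have a strongly stable tripartition. Some three sources, of two formulae each, have none.*

*Proof.* If the sources are jointly consistent, the tripartition with all of them in the first class is strongly stable. Otherwise, let the sources be $S_1$ and $S_2$. If no formula of $S_2$ is consistent with $S_1$, the only maxset of $(S_1||S_2)$ is $S_1$, which induces this tripartition. If some formula is, every maxset of $(S_1|S_2|)$ contains $S_1$ and, by maximality, some formula of $S_2$. It cannot contain all of $S_2$, so it induces $(S_1|S_2|)$.

For the second claim, let $S_i=\{a_i,b_i\}$ with indexes modulo 3. Apply Lemma 3 to the six pairwise incomparable sets
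$$M_i=\{a_0,a_1,a_2,b_i\},\qquad M'_i=\{a_i,b_i,b_{i+1}\}.$$
They respectively induce $(S_i|S_{i+1}S_{i+2}|)$ and $(S_i|S_{i+1}|S_{i+2})$, so these are the only candidates for stability. The only plain maxsets containing $S_i$ are $M_i$ and $M_i'$, and they are already incomparable on $S_{i+1}$. Both are thus maxsets of both tripartitions, and neither tripartition is strongly stable. ∎

The reductions write a truth assignment $x=(x_1,\ldots,x_m)$ in the usual two-rail form
$$\langle x\rangle=(x_1,1-x_1,\ldots,x_m,1-x_m).$$
Distinct assignments give incomparable vectors. Two kinds of blocks of columns are used, with arithmetic done entrywise. The block $2\langle x\rangle$ makes $x$ visible in the support. The block $1+\langle y\rangle$ has the same support for every $y$. A node thus fixes $x$, while the rows it selects range over all $y$. All blocks of variables are assumed nonempty, adding dummy variables if needed.

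**Theorem 6.** *Fix a scale. If it gives no partial credit, every set of sources has a strongly stable partition. If it gives partial credit, then for strong stability existence is $\Sigma^p_3$-complete, inference is $\Pi^p_3$-complete and checking is $\Pi^p_2$-complete.*

*Proof.* On the scale with one class, the only partition is strongly stable. The strongly stable bipartitions are the weakly stable ones whose first class is maximal under inclusion [8, Theorem 6], so they exist. For the other scales, membership is Lemma 2.

Let $\exists x\forall y\exists z\,\varphi$ be given. It can be assumed that for every $x$ some $y$ and $z$ satisfy $\varphi$. Indeed, adding a new variable $y_0$ to $y$ and replacing $\varphi$ by $\varphi\vee y_0$ does not change the truth of $\forall y\exists z\,\varphi$ for any $x$. The table has the rows
$$\bigl(\,2\langle x\rangle,\ \ 1+\langle y\rangle,\ \ 2\varphi(x,y,z)\,\bigr)$$
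for all $x$, $y$ and $z$. These are the outputs of a circuit of polynomial size, and every column contains a 2. Call the last column $d$.

Rows for different pairs $(x,y)$ are incomparable. Each pair therefore has exactly one maximal row $m(x,y)$. Its last entry is 2 if $\exists z\,\varphi(x,y,z)$ holds, and 0 otherwise.

Let $P_x^-$ comprise the support of $2\langle x\rangle$ and the whole second block, and let $P^+_x=P^-_x\cup\{d\}$. By the assumption on $\varphi$, the set $P_x^+$ is always a node. The set $P^-_x$ is a node exactly when $\forall y\exists z\,\varphi$ is false for $x$. There are no other nodes.

A row that is at least $m(x,y)$ on $P^-_x$ has the same $x$ and $y$, and is therefore at most $m(x,y)$. Hence $P^+_x$ selects $m(x,y)$ for every $y$, and so does $P^-_x$ when it is a node. Two cases are possible.

- If $\forall y\exists z\,\varphi$ is false for $x$, then $P_x^+\to P_x^-$ and $P_x^-\to P^+_x$. Neither node is strongly stable.
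- If it is true, every row $m(x,y)$ has last entry 2. For $x'\ne x$, the row $m(x',y)$ is then strictly less than $m(x,y)$ on $P_x^+$. This node selects only the rows $m(x,y)$, and is strongly stable.

A strongly stable partition thus exists exactly when $\exists x\forall y\exists z\,\varphi$ is true. The rows selected by strongly stable nodes have entry 2 in $d$, so $\neg q_d$ is inferred exactly when that formula is false. Finally, if $x$ is a dummy variable, checking $X_{P_x^+}$ decides $\forall y\exists z\,\varphi$. ∎

In particular, percentage bounds guarantee a strongly stable partition only when each of them is 0% or 100%.

The hardness of inference does not depend on instances without stable partitions. Add a new column, in which the old rows have entry 0, and a new row whose only nonzero entry is a 2 in that column. This creates an isolated node, which is stable in every sense and selects only the new row. The answer to the query $\neg q_d$ is unchanged.

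**Corollary 2.** *On every fixed scale with partial credit, checking weak stability is $\Sigma_2^p$-complete, and inference from the weakly stable partitions is $\Pi_2^p$-complete.*

*Proof.* Membership is Lemma 2. For hardness, use the table of Theorem 6 with a dummy $x$. The partition $X_{P_x^-}$ is weakly stable exactly when $\forall y\exists z\,\varphi$ is false. Every maximal row is selected by some node, so $q_d$ is inferred exactly when this formula is true. ∎

## 7 Mildly stable partitions

The first form of mild stability requires every step away from a partition to be reversible. Choosing the step and choosing its reversal both count as quantifiers.

**Theorem 7.** *On every fixed scale with partial credit, for 1-mild partitions existence is $\Sigma^p_4$-complete, inference is $\Pi^p_4$-complete and checking is $\Pi^p_3$-complete.*

*Proof.* Membership is Lemma 2. Given $\exists x\forall y\exists z\forall u\,\varphi$, take the following rows for all $x$, $y$ and $z$. The row $w(x,y,z)$ is included only if $\varphi(x,y,z,u)$ is false for some $u$.

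| row | first block | second block | third block | $d$ | $e_0$ | $e_1$ | $e_2$ |
|---|---|---|---|---|---|---|---|
| $r(x,z)$ | $2\langle x\rangle$ | all 2 | $1+\langle z\rangle$ | 1 | 0 | 0 | 0 |
| $s(x,y)$ | $2\langle x\rangle$ | $2\langle y\rangle$ | all 1 | 2 | 1 | 0 | 0 |
| $w(x,y,z)$ | $2\langle x\rangle$ | $2\langle y\rangle$ | $1+\langle z\rangle$ | 1 | 1 | 0 | 0 |
| $t_0$ | all 0 | all 0 | all 0 | 0 | 2 | 1 | 0 |
| $t_1$ | all 0 | all 0 | all 0 | 0 | 0 | 2 | 1 |
| $t_2$ | all 0 | all 0 | all 0 | 0 | 1 | 0 | 2 |

A circuit produces these rows from $x,y,z,u$ and a choice of one of the six lines. On the third line, it outputs $s(x,y)$ instead when $\varphi$ is true. Every column contains a 2.

All rows are maximal. Rows on the same line are incomparable, and each line has a feature that is inherited by greater rows and found on no other line:

- only the rows $r$ have 2 throughout the second block;
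- only the rows $s$ have 2 in $d$;
- only the rows $w$ have both a 2 in the third block and a nonzero entry in $e_0$;
- only $t_i$ has 2 in $e_i$.

The nodes are the support $A_x$ of the rows $r(x,z)$, the common support $B_{xy}$ of $s(x,y)$ and $w(x,y,z)$, and the supports $T_i=\{e_i,e_{i+1}\}$ of the rows $t_i$, with indexes modulo 3.

*No $T_i$ is 1-mild.* On $T_i$, the row $t_i$ reads $(2,1)$ and $t_{i+1}$ reads $(0,2)$. All other rows are at most $(1,1)$. The only edge leaving $T_i$ besides its loop is therefore $T_i\to T_{i+1}$, and it has no reverse.

*No $B_{xy}$ is 1-mild.* This node contains $e_0$, so it selects $t_0$. The edge $B_{xy}\to T_0$ has no reverse.

*The successors of $A_x$ are itself and the nodes $B_{xy}$ for all $y$.* A row that is at least $s(x,y)$ on $A_x$ has 2 in $d$ and has the same $x$ and $y$, so it is $s(x,y)$. Hence $A_x\to B_{xy}$. On $A_x$, the rows $t_i$ vanish. For $x'\ne x$, the rows $r(x',z)$ and $w(x',y,z)$ are strictly less than $r(x,z)$ there, and $s(x',y)$ is strictly less than $s(x,y)$. None of these is selected.

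*The edge $B_{xy}\to A_x$ exists exactly when $\exists z\forall u\,\varphi$ holds.* This edge exists when $B_{xy}$ selects $r(x,z)$ for some $z$. A row that is at least $r(x,z)$ on $B_{xy}$ has the same first and third blocks, and has entry 2 on the support of $\langle y\rangle$. The only such row other than $r(x,z)$ is $w(x,y,z)$, if present. It agrees with $r(x,z)$ on $B_{xy}$ except in $e_0$, where it is greater. Thus $r(x,z)$ is selected exactly when $w(x,y,z)$ is absent, that is, when $\forall u\,\varphi$ holds.

The 1-mild nodes are therefore the $A_x$ such that $\forall y\exists z\forall u\,\varphi$ holds for $x$. This proves the hardness of existence and, with a dummy $x$, that of checking. Every $A_x$ selects rows with entry 2 in $d$, so $\neg q_d$ is inferred exactly when no node is 1-mild. ∎

The other two forms refer to paths. The cycle $T_0\to T_1\to T_2\to T_0$ above uses the same mechanism as the cycle of three tripartitions in [8, Section 6]. Replacing each of its columns by a block lets it carry a whole computation.

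Let $C=\Gamma_1\times\cdots\times\Gamma_p$ be a product of finite nonempty sets with $p\geq1$, and let $f:C\to C$. For $c\in C$, the vector $[c]$ is indexed by the pairs $(i,\sigma)$ with $\sigma\in\Gamma_i$. Its entry is 1 if $c_i=\sigma$, and 0 otherwise. The table of $f$ has three blocks of such columns, numbered modulo 3. For every $c$ and $t$, it has the row
$$v(c,t):\qquad 2[c]\text{ in block }t,\qquad [f(c)]\text{ in block }t+1,\qquad 0\text{ in block }t+2.$$

**Lemma 5.** *All rows of the table of $f$ are maximal, and their supports are distinct. The support of $v(c,t)$ selects exactly $v(c,t)$ and $v(f(c),t+1)$.*

*Proof.* No other row has entry 2 wherever $v(c,t)$ does, so this row is maximal. Its support determines $t$ through the empty block, and then $c$ through block $t$.

Let $P$ be this support. It contains all columns where $v(c,t)$ or $v(f(c),t+1)$ has entry 2, so it selects both rows. The other rows compare as follows on $P$.

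- A row $v(c',t)$ with $c'\ne c$ has some 0 in block $t$ and is at most 1 in block $t+1$. It is strictly less than $v(c,t)$.
- A row $v(c',t+1)$ with $c'\ne f(c)$ vanishes in block $t$ and has some 0 in block $t+1$. It is strictly less than $v(f(c),t+1)$.
- A row $v(c',t+2)$ is at most 1 in block $t$ and vanishes in block $t+1$. It is strictly less than $v(c,t)$. ∎

Apart from its loop, each node has a single outgoing edge. Being 2-mild and being 3-mild are then both the same as lying on a cycle of these edges. The support of $v(c,t)$ lies on such a cycle exactly when $c$ is *periodic*, that is, $f^m(c)=c$ for some $m\ge1$. In that case the path returns to it after $3m$ steps.

**Theorem 8.** *On every fixed scale with partial credit, checking and inference are PSPACE-complete for both 2-mild and 3-mild partitions. Hardness holds even if the formulae of the sources and the query are Horn.*

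*Proof.* Membership is Lemma 2. Take a deterministic Turing machine that decides a PSPACE-complete language in polynomial space and has a single accepting state. For a given input, let $C$ be the set of all tuples made of a state, a head position and a symbol for each cell within the space bound. Let $c_0$ be the initial configuration, whose state is not halting.

Define $f(c)=c_0$ if $c$ is accepting. Define $f(c)=c$ if $c$ is rejecting or its move would leave the space bound. Otherwise, $f(c)$ is the next configuration.

If the machine accepts, the orbit of $c_0$ returns to $c_0$. If it rejects, the orbit ends in a fixed point different from $c_0$. The support of $v(c_0,0)$ is therefore mild, in either sense, exactly when the machine accepts.

The rows selected by the mild nodes are the $v(c,t)$ with $c$ periodic. An accepting configuration is periodic exactly when it is reached from $c_0$. Let $d$ be the column of the accepting state in block 0. The Horn clause $\neg q_d$ is inferred exactly when the machine rejects. This suffices, as PSPACE is closed under complement.

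It remains to compute a Horn encoding of the family of sets $M_v$ in Lemma 4, whose proof works with any encoding. Split the family according to $t$, the state, the head position and the scanned symbol. On narrow scales, also split it according to the copy of the table. This gives polynomially many subfamilies $\mathcal F_1,\ldots,\mathcal F_m$.

Within a subfamily only the unscanned cells vary, and they vary independently. The function $f$ either copies all of them or resets all of them to fixed symbols. The members of the subfamily therefore have the form
$$F\cup\bigcup_i F_{i,\sigma_i},$$
where $i$ ranges over the unscanned cells and the symbols $\sigma_i$ are arbitrary. Here $F_{i,\sigma}$ contains the letters for entry 2 in column $(i,\sigma)$ of block $t$. If cells are copied, it also contains the letters for entry 1 in the same column of block $t+1$. The set $F$ contains the letters that do not depend on the unscanned cells. All these sets are pairwise disjoint and computable in polynomial time.

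A set of letters is contained in a member of $\mathcal F_j$ exactly when it includes neither of the following obstacles:

- a letter $a$ outside $F$ and outside all sets $F_{i,\sigma}$;
- two letters $a\in F_{i,\sigma}$ and $a'\in F_{i,\sigma'}$ with $\sigma\ne\sigma'$.

Take new variables $o_1,\ldots,o_m$. Let $K$ contain the clause $a\to o_j$ or $a\wedge a'\to o_j$ for each obstacle of $\mathcal F_j$, and the clause $\neg o_1\vee\cdots\vee\neg o_m$.

If a set of letters $N$ includes an obstacle of every subfamily, it forces all the $o_j$, and $K\wedge\bigwedge N$ is unsatisfiable. If it includes no obstacle of $\mathcal F_j$, a model is obtained by making true exactly the letters of $N$ and the variables $o_i$ with $i\neq j$. Hence $K$ is an encoding, and all formulae $K\wedge a$ are Horn. ∎

For bipartitions, each proper step from a weakly stable partition enlarges the first class [8], so the number of steps to strong stability is at most the number of sources. For tripartitions, the distance to mild stability can be exponential.

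**Corollary 3.** *For every $n\geq1$ there are $12n$ sources, each of three formulae of size polynomial in $n$, with a weakly stable tripartition whose distance along $\Rightarrow$ from every 2-mild or 3-mild tripartition is at least $2^n-1$.*

*Proof.* Let $C=\{0,1\}^n$, and let $f$ add one in binary while fixing the greatest number. This number is the only periodic element. The table has $6n$ columns and is taken in two copies. By Lemmas 4 and 5, the tripartition associated with the support of $v(0,0)$ is as required. ∎

## 8 Directions

Theorem 4 does not characterize the connected graphs that are realizable on narrow scales. It leaves undecided those with two or more strongly connected components without outgoing edges.

Restricting to Horn formulae does not help in Theorem 8. It does make maxsets recognizable in polynomial time, which lowers the other upper bounds of Lemma 2 by one level. Matching lower bounds are not proved here. Conjunctions of literals, which model tables of plain facts, are another case worth studying.

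All results concern merging by maxsets. The variant of [8] based on weighted distances is not covered.

## 9 Conclusions

The difference between bipartitions and tripartitions found in [8] is not due to the number of classes. It appears as soon as a source can be rewarded for being partly right, even with two classes and a single bound at 99%. All such scales simulate the same tables, and have the same complexity for every problem considered.

The closest work is [8], which supplies the definitions, the questions and the constructions credited above. Comparisons and section numbers refer to that text. Of its journal version [9] only the abstract was consulted, and it announces no complexity result. Later work treats unknown reliability by considering all possible weights [10], or by reasoning about the expertise of the sources [15]. Truth discovery estimates facts and reliability together by numerical methods [6].

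The maxsets of a given partition are Brewka's preferred subtheories [1], and inference from them is $\Pi^p_2$-complete [12]. Requiring the partition to be strongly stable adds one level to this cost. Brewka also studied a fixpoint between orderings and maximal consistent subsets that may have no solution [2]. There, the preferences are stated by the formulae themselves rather than assessed from their acceptance.

The 3-mild partitions are analogous to the states in the sink equilibria of a game [5]. Recognizing such states is PSPACE-complete for several classes of games [4, 11], and restarting a machine to turn acceptance into recurrence is the standard device of such proofs. The two-rail representation of assignments is likewise usual in the complexity of belief revision [3]. What is specific to merging is the simulation in Lemmas 4 and 5, by which one round of merging and assessing carries out one step of a computation.
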